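\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathrm P}
\newcommand{\EE}{\mathrm E}
\newcommand{\op}{o_{\mathrm P}}
\newcommand{\Op}{O_{\mathrm P}}
\newcommand{\vt}{\vartheta}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1.}\par\medskip}

\title{Pseudo-Gaussian and Center-outward Rank-based\\ VARMA Portmanteau
Tests:\\ a Short Proof of the Chi-square Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hallin and Liu (2022) approximate the pseudo-Gaussian and center-outward
rank-based VARMA portmanteau statistics, for a large number $m$ of lags, by
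asymptotically chi-square oracle statistics. Both approximations are derived
here from one linear identity, with an error bound exponential in $m$. The rank
case is reduced to a Taylor expansion by an elementary inequality for
exchangeable arrays. Local asymptotic normality, Le Cam's third lemma, and the
regularity of transport maps are not used, and asymptotic linearity along
nonrandom sequences is proved rather than assumed. The series length $n$ tends
to infinity with $m$ fixed; a counterexample shows that the uniformity over
$m\le n-1$ in the original rank-based statement does not hold.
\end{abstract}

\section{Introduction}

\subsection{The pseudo-Gaussian portmanteau test}

Portmanteau tests check a fitted time series model by adding up its first $m$
squared residual autocorrelations. They are due to Box and Pierce (1970) in
dimension one, and to Chitturi (1974), Hosking (1980), and Li and McLeod (1981)
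in dimension $d$. For a VARMA$(p,q)$ model, the critical values are those of a
chi-square law with $d^2(m-p-q)$ degrees of freedom, although this is not the
limit law for fixed $m$. Hallin and Liu (2022), henceforth HL, justify this
practice in their Proposition~3.3: {\it (i)} for large $m$, the statistic is
close in probability to an oracle statistic computed at the true parameter, and
{\it (ii)} the oracle is asymptotically chi-square.

\subsection{The center-outward rank-based portmanteau test}

The main result of HL, their Proposition~4.3, is the same pair of assertions for
a statistic based on the center-outward ranks and signs of Hallin et al.\
(2021). Its proof builds on the local asymptotic normality (LAN) theorem of Garel
and Hallin (1995), on the asymptotic theory of center-outward serial rank
statistics of Hallin, La Vecchia, and Liu (2022, 2023), and on an assumption of
asymptotic linearity. It reaches the oracle through an intermediate statistic
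made of regression residuals.

This paper gives a direct proof that uses none of those results. A single
identity, equation \eqref{key}, compares the test statistic with the oracle in
both cases. Its hypotheses follow from Taylor's formula when the scores are
smooth functions of the residuals, which settles the Gaussian case. They pass to
ranks by a second-moment inequality, which also controls all the lags beyond $m$.
An entropy bound replaces LAN. Apart from standard textbook facts, the only
imported results are the stability and the uniqueness of optimal couplings.

Two points about the rank-based statement should be made at the outset. First,
HL assert {\it (i)} uniformly over $m\le n-1$. This is false
(Proposition~\ref{counter}), and we prove {\it (i)} for each fixed large $m$, as
in their Gaussian statement. Second, their proof treats the R-estimator as
asymptotically discrete in order to insert it into the linearity expansion. We
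make that premise explicit (Assumption~\ref{A4}) and also cover rounded
estimators, for which no linearity assumption is needed. Three formulas of HL
are corrected where they occur.

The ingredients have a long history. Linearizing and projecting residual
autocorrelations is the method of Box and Pierce (1970) and McLeod (1978). For
fixed $m$, see Katayama (2008) and Francq, Verdebout, and Zako\"ian (2023); for
generalized inverses, Rao and Mitra (1971), Andrews (1987), and Duchesne and
Francq (2008). Mean-square approximation of scores, combined with contiguity,
comes from H\'ajek (1961) and Jure\v{c}kov\'a (1969). Earlier linearity results
for time series include Hallin and Puri (1994), Hallin and Paindaveine (2006),
and Hallin, van den Akker, and Werker (2015). Our moment computation is of the
kind made by Wald and Wolfowitz (1943). Averaged convergence of transport-based
ranks, in place of a Glivenko--Cantelli theorem, is used by Deb, Bhattacharya,
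and Sen (2021, Theorem~2.1). The discretization device is Le Cam's; see Kreiss
(1987, Lemma~4.4).

Section~2 sets up the model and states the comparison lemma. Sections~3 and~4
apply it to the pseudo-Gaussian and rank-based tests. Section~5 gives the
counterexample, and Section~6 some closing remarks. Proofs are deferred to the
Appendix.

\section{Notation and setting}

\subsection{VARMA models and their residuals}

The $d$-dimensional observations $X_1,\dots,X_n$ satisfy
\[
A_\theta(L)X_t=B_\theta(L)\ep_t,\qquad
A_\theta(z):=I_d-\sum_{i=1}^pA_iz^i,\quad B_\theta(z):=I_d+\sum_{j=1}^qB_jz^j,
\]
where $L$ is the lag operator and $\ep_1,\ep_2,\dots$ are i.i.d.\ with density
$f$. As in HL, $X_t=\ep_t=0$ for $t\le0$. The parameter $\theta\in\mathbb R^k$,
$k:=(p+q)d^2$, stacks $\vc A_1,\dots,\vc B_q$. The law of the observations is
$\PP_\theta$; probabilities refer to it, and limits to $n\to\infty$, unless
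otherwise stated. Constants $\kappa$ may change from line to line, but do not
depend on $n$, on the lags, or on the numbers $\delta$ and $h$ below.

\begin{assumption}\label{A1}
The zeros of $\det A_\theta$ and $\det B_\theta$ have modulus greater than one,
$A_p$ and $B_q$ are invertible, and $A_\theta$ and $B_\theta$ are left coprime.
\end{assumption}

The residuals at a parameter value $\vt$ are
$Z_t(\vt):=B_\vt(L)^{-1}A_\vt(L)X_t$. Expanding
$B_\vt^{-1}A_\vt A_\theta^{-1}B_\theta=I_d+\sum_{j\ge1}\Psi_j(\vt)z^j$, we have
\[
Z_t(\vt)=\ep_t+e_t,\qquad e_t:=\sum_{j\ge1}\Psi_j(\vt)\ep_{t-j}.
\]
The $k\times d^2$ matrices $c_j=c_{j,\theta}$ of HL's equation (2.4) are given by
$c_j'=-\partial\vc\Psi_j(\vt)/\partial\vt'$ at $\vt=\theta$. The function just
expanded is analytic in $(\vt,\theta,z)$, for $z$ in a disc of radius greater
than one, and equals $I_d$ at $\vt=\theta$. Hence $c_{j,\theta}$ is continuous in
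$\theta$, and Cauchy's estimates give $\rho<1$ such that, for $\vt$ near $\theta$,
\begin{equation}\label{cauchy}
\|\Psi_j(\vt)\|\le\kappa\rho^j\|\vt-\theta\|,\qquad \|c_{j,\vt}\|\le\kappa\rho^j.
\end{equation}
By Minkowski's inequality, every sample path therefore satisfies
\begin{equation}\label{path}
\sum_{t=1}^n\|e_t\|^2\le\kappa\|\vt-\theta\|^2\sum_{t=1}^n\|\ep_t\|^2.
\end{equation}
These bounds are locally uniform in $\theta$.

\subsection{Contiguity}

\begin{assumption}\label{A2}
The density $f$ is positive, with mean zero and finite positive definite
covariance $\Sigma$. Its square root is mean-square differentiable, and
$\varphi:=-2\nabla f^{1/2}/f^{1/2}$ satisfies $\|\varphi(x)\|\le\kappa(1+\|x\|)$.
\end{assumption}

This follows from Assumption~2 of HL, under which $\varphi$ is Lipschitz on each
cell of a finite partition of $\mathbb R^d$.

\begin{lemma}\label{entropy}
Under Assumptions~\ref{A1} and~\ref{A2}, for $\vt_1,\vt_2$ near $\theta$ and any
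event $\mathcal A$ of positive probability,
\[
\PP_{\vt_1}(\mathcal A)\,\log\big(1/\PP_{\vt_2}(\mathcal A)\big)
\le\log2+\kappa n\|\vt_1-\vt_2\|^2.
\]
\end{lemma}

Thus, when $\vt_1-\vt_2=O(n^{-1/2})$, events that are small under one law are
small under the other, uniformly in $n$.

\subsection{Portmanteau statistics and their oracles}

Let $g_i(\vt)\in\mathbb R^{d^2}$, $1\le i<n$, be statistics computed from the
residuals at $\vt$. Stack the first $m$ of them into $G_m(\vt)$, and put
$\Delta(\vt):=\sum_{i<n}c_{i,\vt}\,g_i(\vt)$. Given $d^2\times d^2$ matrices $D$
and $K$ and a sequence $\vt_n=\theta+n^{-1/2}\tau_n$ with $\tau_n=\Op(1)$,
consider the properties of normality, linearity, and tightness:
\begin{enumerate}
\item[(N)] $G_m(\theta)$ is asymptotically $\mathcal N(0,I_m\otimes D)$ for each
$m$, and $\EE\|g_i(\theta)\|^2\le\kappa$;
\item[(L)] $g_i(\vt_n)=g_i(\theta)-Kc_i'\tau_n+\op(1)$ for each $i$;
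\item[(T)] $\sum_{i<n}i^{-2}\|g_i(\vt_n)\|=\Op(1)$.
\end{enumerate}
Together, they imply
\begin{equation}\label{Delta}
\Delta(\vt_n)=\Delta(\theta)-\Upsilon\tau_n+\op(1),\qquad
\Upsilon:=\sum_{i\ge1}c_iKc_i'.
\end{equation}
Indeed, (L) handles the lags $i\le m$, and the other lags contribute at most
$\sup_{i>m}i^2\rho^i$ times an $\Op(1)$ variable that does not depend on $m$.

Put $C_m:=(c_1,\dots,c_m)$, $H_m:=(I_m\otimes K)C_m'$, and $\Upsilon_m:=C_mH_m$.
We consider only those $m$ for which $\Upsilon_m$ is invertible; if $\Upsilon$ is
invertible, all large $m$ qualify. Let
\[
\Pi_m:=I_{md^2}-H_m\Upsilon_m^{-1}C_m,\qquad V_m:=\Pi_m(I_m\otimes D)\Pi_m'
\]
($\Pi_m$ is HL's $\mathbf E^{(m)}$). An estimator $\hat\theta$ and weight matrices
$\hat W_m$, $W_m$ define the test statistic and its oracle,
\begin{equation}\label{Q}
Q_m:=G_m(\hat\theta)'\hat W_mG_m(\hat\theta),\qquad
Q_m^{**}(\theta):=G_m(\theta)'\Pi_m'W_m\Pi_mG_m(\theta).
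\end{equation}

\begin{lemma}\label{compare}
Let Assumption~\ref{A1} and {\rm(N)} hold, with $D$ and $\Upsilon$ invertible.
Suppose that {\rm(L)} holds at $\hat\theta$ and that, for some $h\in[0,1]$,
\begin{equation}\label{rep}
n^{1/2}(\hat\theta-\theta)=\Upsilon^{-1}\Delta(\theta)+s_n+\op(1),\qquad
\|s_n\|\le\kappa h.
\end{equation}
Let $W_m$ be nonrandom and symmetric, with $V_mW_mV_m=V_m$, $\|W_m\|\le\kappa$,
and $\hat W_m=W_m+\op(1)$. Then
\begin{enumerate}
\item[(i)] $\limsup_n\PP(|Q_m-Q_m^{**}(\theta)|\ge\delta)\le\kappa(\rho^m+h)/\delta$
for all $\delta>0$;
\item[(ii)] $Q_m^{**}(\theta)$ converges in law to $\chi^2_{d^2(m-p-q)}$.
\end{enumerate}
\end{lemma}

\section{The pseudo-Gaussian portmanteau test}

\subsection{Cross-covariance matrices with smooth scores}

Call $\psi_1,\psi_2:\mathbb R^d\to\mathbb R^d$ \emph{smooth scores} if
$\EE\psi_\ell(\ep_1)=0$ and either both are linear, or both are $C^\infty$ and
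constant outside a compact set. Let
\[
g_i^\psi(\vt):=(n-i)^{-1/2}\sum_{t=i+1}^n
\vc\big(\psi_1(Z_t(\vt))\,\psi_2(Z_{t-i}(\vt))'\big).
\]

\begin{proposition}\label{smooth}
Under Assumptions~\ref{A1} and~\ref{A2}, the $g_i^\psi$ satisfy {\rm(N)}, and
satisfy {\rm(L)} and {\rm(T)} at every root-$n$-consistent $\vt_n$, with
\[
D_\psi=\Cov\psi_2(\ep_1)\otimes\Cov\psi_1(\ep_1),\qquad
K_\psi=\EE[\psi_2(\ep_1)\ep_1']\otimes\EE[\nabla\psi_1(\ep_1)],
\]
where $\nabla\psi_1$ is the Jacobian matrix.
\end{proposition}

\subsection{Hosking's statistic}

Take $\psi_1(x)=\Sigma^{-1}x$ and $\psi_2(x)=x$, so that
$D=K=\Sigma\otimes\Sigma^{-1}$. The Gaussian quasi-likelihood estimator
$\hat\theta$ is a root-$n$-consistent solution of $\Delta(\hat\theta)=0$. (HL
secure that consistency by assuming fourth moments, for which we have no other
use.) We only need $\Delta(\hat\theta)=\op(1)$; by (T), this allows $\Sigma$ to be
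consistently estimated in the equation. With $\hat\Gamma_i$ the ordinary lag-$i$
cross-covariance matrix of the $Z_t(\hat\theta)$ and $\hat\Sigma:=\hat\Gamma_0$,
Hosking's statistic is
\[
Q_m=\sum_{i=1}^m(n-i)(\vc\hat\Gamma_i)'(\hat\Sigma\otimes\hat\Sigma)^{-1}\vc\hat\Gamma_i.
\]
Its oracle is given by \eqref{Q} with $W_m=I_m\otimes D^{-1}$. (HL print the
weight $(\Sigma\otimes\Sigma)^{-1}$ for matrices already premultiplied by
$\Sigma^{-1}$; in that normalization it should read $D^{-1}$.)

\begin{proposition}\label{gauss}
Under Assumptions~\ref{A1} and~\ref{A2}, both under $\PP_\theta$ and under the
contiguous alternatives $\PP_{\theta+n^{-1/2}\tau}$,
\begin{enumerate}
\item[(i)] $\lim_{m\to\infty}\limsup_n\PP(|Q_m-Q_m^{**}(\theta)|\ge\delta)=0$ for
all $\delta>0$;
\item[(ii)] $Q_m^{**}(\theta)$ converges in law to $\chi^2_{d^2(m-p-q)}$.
\end{enumerate}
Under $\PP_\theta$, the upper limit in (i) is at most $\kappa\rho^m/\delta$.
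\end{proposition}

This is HL's Proposition~3.3, without their linearity Assumption~3.

\section{The portmanteau test based on center-outward ranks and signs}

\subsection{Ranks and signs}

Let $\mathrm U_d$ be the spherical uniform law on the open unit ball, and $F_\pm$
the gradient of a convex function that carries the law of $\ep_1$ to
$\mathrm U_d$. Fix grids of $n$ points in the ball, repetitions allowed, whose
empirical laws converge weakly to $\mathrm U_d$. Match the residuals to the grid
so as to minimize the sum of squared distances, and let $F_t(\vt)$ be the point
matched to $Z_t(\vt)$. Its modulus and direction are the normalized center-outward
rank and the sign.

Under $\PP_\vt$ the residuals at $\vt$ are i.i.d.\ with density $f$, so the
$F_t(\vt)$ are almost surely unique. The pairs $(Z_t(\vt),F_t(\vt))$ are therefore
exchangeable, and their joint law does not depend on $\vt$.

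We use two facts about the quadratic cost (Villani, 2009, Theorems~5.20 and~9.4).
A sequence of optimal couplings with bounded costs and weakly convergent marginals
is relatively compact, and its limit points are optimal. Two laws with finite
second moments, the first absolutely continuous, have a unique optimal coupling,
which is induced by the gradient of a convex function. An optimal matching is an
optimal coupling, by Birkhoff's theorem. Hence, almost surely,
\begin{equation}\label{stab}
n^{-1}\sum_{t=1}^n\delta_{(\ep_t,F_t(\theta))}
\ \text{ converges weakly to the law of }(\ep_1,F_\pm(\ep_1)).
\end{equation}

\subsection{Rank-based cross-covariance matrices}

For arrays $x=(x_t)_{t\le n}$ and $y=(y_t)_{t\le n}$ in $\mathbb R^d$, write
\[
\gamma_i(x,y):=(n-i)^{-1/2}\sum_{t=i+1}^n\vc(x_ty_{t-i}'),\qquad
|x|_n^2:=n^{-1}\sum_{t=1}^n\|x_t\|^2.
\]

\begin{lemma}\label{exch}
Let $n\ge5$. If the pairs $(x_t,y_t)$ are exchangeable, and $\sum_tx_t\equiv0$ or
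$\sum_ty_t\equiv0$, then $\EE\|\gamma_i(x,y)\|^2\le12\,\EE(|x|_n^2|y|_n^2)$ for
$1\le i<n$.
\end{lemma}

Given $\mathbb R^d$-valued score functions $J_1,J_2$ on the ball, let
\[
g_i(\vt):=\gamma_i\big((J_1(F_t(\vt)))_t,\,(J_2(F_t(\vt)))_t\big).
\]
With $Y_\ell:=J_\ell(F_\pm(\ep_1))$, put
\[
D:=\Cov Y_2\otimes\Cov Y_1,\qquad
K:=\EE[Y_2\ep_1']\otimes\EE[Y_1\varphi(\ep_1)'].
\]
This $K$ is HL's. So is $D$ when both scores are centered, as in all their
examples; otherwise their formula must be replaced by this one, as
Proposition~\ref{ranks} shows.

\begin{assumption}\label{A3}
{\it (i)} Each $J_\ell$ is $\mathrm U_d$-a.e.\ continuous, and the grid average of
$\|J_\ell\|^2$ tends to $\int\|J_\ell\|^2\,\mathrm{dU}_d<\infty$.
{\it (ii)} $\mu^{(n)}:=\EE[J_1(F_2(\theta))J_2(F_1(\theta))']=o(n^{-1/2})$.
{\it (iii)} $D$ and $\Upsilon$ are invertible.
\end{assumption}

Part {\it (i)} is weaker than HL's Assumption~5, part {\it (ii)} is their standing
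centering convention, and part {\it (iii)} concerns matrices that they invert too.
A sequence $\vt_n$ is \emph{asymptotically discrete} if, for each $R$, its values
within $Rn^{-1/2}$ of $\theta$ lie in a nonrandom set of bounded cardinality.

\begin{proposition}\label{ranks}
Under Assumptions~\ref{A1}--\ref{A3}, the $g_i$ satisfy {\rm(N)}, and satisfy
{\rm(L)} and {\rm(T)} at every root-$n$-consistent, asymptotically discrete $\vt_n$.
\end{proposition}

In particular, HL's linearity Assumption~6 holds for every nonrandom $\tau$.

\subsection{The test and its asymptotic distribution}

Let $\bar\theta$ be root-$n$-consistent and asymptotically discrete, and let
$\hat\Upsilon$ and $\hat K$ be consistent for $\Upsilon$ and $K$. The one-step
R-estimator is
\[
\tilde\theta_0:=\bar\theta+n^{-1/2}\hat\Upsilon^{-1}\Delta(\bar\theta).
\]
In proving their Lemma~4.2, HL apply (L) at $\tilde\theta_0$, on the premise that
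this estimator is asymptotically discrete. The one-step formula does not by itself
ensure this. We therefore also consider, for $0<h\le1$, the estimator
$\tilde\theta_h$ obtained by rounding $\tilde\theta_0$ to the lattice
$hn^{-1/2}\mathbb Z^k$.

\begin{assumption}\label{A4}
Either $h>0$, or $h=0$ and (L) holds at $\tilde\theta_0$.
\end{assumption}

The second alternative follows from HL's premise, and also from their Assumption~6
if that is understood locally uniformly in $\tau$. Without it, we make no claim
about the unrounded estimator.

The rank-based statistic and its oracle are given by \eqref{Q} with
$\hat\theta=\tilde\theta_h$ and the Moore--Penrose inverses $W_m=V_m^-$ and
$\hat W_m=\hat V_m^-$, where $\hat V_m$ is $V_m$ evaluated at
$(\tilde\theta_h,\hat K)$.

\begin{proposition}\label{main}
Under Assumptions~\ref{A1}--\ref{A4} and $\PP_\theta$,
\begin{enumerate}
\item[(i)] $\limsup_n\PP(|Q_m-Q_m^{**}(\theta)|\ge\delta)\le\kappa(\rho^m+h)/\delta$
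for all $\delta>0$;
\item[(ii)] whatever the density $f$, $Q_m^{**}(\theta)$ converges in law to
$\chi^2_{d^2(m-p-q)}$.
\end{enumerate}
\end{proposition}

Given $\delta,\varepsilon>0$, and $h$ zero or small enough, there is thus an $M$
such that
\begin{equation}\label{HLform}
\PP(|Q_m-Q_m^{**}(\theta)|<\delta)>1-\varepsilon
\end{equation}
for each $m\ge M$ and all large $n$. By a diagonal argument, \eqref{HLform} holds
throughout some range $M\le m\le m_n$ with $m_n\to\infty$.

HL write their statistic in two ways. One is the matrix form used here, on which
their proof of {\it (ii)} rests. The other standardizes each lag by its own
diagonal block of $V_m$. They identify the two, but $V_m$ is not block-diagonal,
and {\it (ii)} fails for the second form. In the univariate AR(1) model, for
instance, $V_m=D(I_m-C_m'C_m/\|C_m\|^2)$ has a positive diagonal for $m\ge2$, so
that the limit law of the second oracle has mean $m$ instead of $m-1$.

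\section{The range of admissible lags}

Proposition~4.3 of HL claims \eqref{HLform} for all $M\le m\le n-1$ once $n$ is
large. This would make $Q_{n-1}-Q_{n-1}^{**}(\theta)$ tend to zero in
$\PP_\theta$-probability for every $\theta$. The next result, which is not used
elsewhere, excludes this for any choice of estimator.

\begin{proposition}\label{counter}
Let $d=p=1$, $q=0$, $f$ standard normal, and $J_2(u)=u$. Take the usual grid
$\pm j/(\lfloor n/2\rfloor+1)$, $1\le j\le n/2$, with the origin added for odd $n$.
There is a bounded, continuous, centered $J_1$, satisfying Assumption~\ref{A3},
such that no statistics $S_n$ have $S_n-Q_{n-1}^{**}(\theta)\to0$ in
$\PP_\theta$-probability for all $\theta\in(0,1)$.
\end{proposition}

This example satisfies HL's Assumptions~1, 2, and~5 and, by
Proposition~\ref{ranks}, their Assumption~6 as printed, that is, for nonrandom
$\tau$.

\section{Conclusions}

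A portmanteau statistic and its oracle differ only through the lags beyond $m$ in
the estimating equation, and these have exponentially small weight. Smooth scores
and ranks can be treated alike because one inequality bounds rank-based
cross-covariances at every lag by the mean squares of their scores. We have not
determined how fast $m$ may grow with $n$.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}

\pf{Lemma~\ref{entropy}}

Assumption~\ref{A2} gives $\nabla f=-\varphi f$ in the weak sense. As $\varphi$ is
locally bounded, $\log f$ has a locally Lipschitz version with gradient
$-\varphi$. Hence
\begin{align*}
|\log f(x)-\log f(x+y)|&\le\kappa\|y\|(1+\|x\|+\|y\|),\\
|f(x)-f(x+y)|&\le\kappa\|y\|\int_0^1(1+\|x+sy\|)f(x+sy)\,\mathrm ds.
\end{align*}
The Kullback--Leibler divergence $\lambda(y)$ of $f$ from $f(\cdot+y)$ is then at
most $\kappa\|y\|^2$. For $\|y\|\ge1$, use the first bound. For $\|y\|\le1$,
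integrate the product of the two, which bounds the symmetrized divergence.

The density of $\PP_\vt$ is $\prod_tf(Z_t(\vt))$, and $e_t$ is independent of
$\ep_t$. Taking $\vt_1$ as the true parameter in \eqref{path}, the divergence of
$\PP_{\vt_1}$ from $\PP_{\vt_2}$ is thus
$\sum_t\EE\lambda(e_t)\le\kappa n\|\vt_1-\vt_2\|^2$. By Jensen's inequality on
$\mathcal A$ and on its complement, it is at least
$\PP_{\vt_1}(\mathcal A)\log(1/\PP_{\vt_2}(\mathcal A))-\log2$.\qed

\pf{Lemma~\ref{compare}}

Drop the index $m$ from $C,H,\Pi,V,W$, whose operator norms are bounded in $m$, and
put $Y:=\Pi G_m(\theta)$. By (N), $Y$ is asymptotically $\mathcal N(0,V)$.

{\it (i)} By (L) and \eqref{rep},
\begin{equation}\label{key}
G_m(\hat\theta)=Y+Hr+\op(1),
\end{equation}
where
\[
r:=(\Upsilon_m^{-1}-\Upsilon^{-1})\sum_{i\le m}c_ig_i(\theta)
-\Upsilon^{-1}\sum_{m<i<n}c_ig_i(\theta)-s_n.
\]
From \eqref{cauchy} and (N), $\EE\|r\|^2\le\kappa\beta^2$ with $\beta:=\rho^m+h$.
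By \eqref{key},
\[
Q_m-Q_m^{**}(\theta)=r'S+\op(1),\qquad S:=H'W(2Y+Hr).
\]
The limit covariance of the $k$-vector $H'WY$ is bounded in $m$, so
$\limsup_n\PP(\|S\|>x)\le\kappa/x^2$ for $x>0$. Therefore
\[
\limsup_n\PP(|r'S|\ge\delta/2)\le\kappa/x^2+\kappa\beta^2x^2/\delta^2,
\]
and we take $x^2=\delta/\beta$.

{\it (ii)} We have $C\Pi=0$, and $\Pi$ is the identity on $\ker C$. So $\Pi$ and
$V$ have range $\ker C$, of dimension $md^2-k$ because $CH$ is invertible. The
relation $VWV=V$ says that $V^{1/2}WV^{1/2}$ is the orthogonal projection onto that
range. Hence $Y'WY$ is asymptotically $\chi^2_{md^2-k}$.\qed

\pf{Proposition~\ref{smooth}}

At $\theta$, the summands $\psi_2(\ep_{t-i})\otimes\psi_1(\ep_t)$ are centered,
have covariance $D_\psi$, and are uncorrelated for distinct pairs $(t,i)$. The
central limit theorem for stationary $m$-dependent sequences with finite variance
gives (N).

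The scores are Lipschitz, and $\sum_t\|e_t\|^2=\Op(1)$ at $\vt_n$ by \eqref{path}.
The Cauchy--Schwarz inequality bounds $\|g_i^\psi(\vt_n)-g_i^\psi(\theta)\|$ by
$(n/(n-i))^{1/2}$ times an $\Op(1)$ variable that does not depend on $i$. Since
$n/(n-i)\le i+1$, (T) follows.

The map $(x,y)\mapsto\psi_1(x)\psi_2(y)'$ has bounded second derivatives. For fixed
$i$, Taylor's formula therefore gives
\[
g_i^\psi(\vt_n)-g_i^\psi(\theta)
=\sum_{j\ge1}M_j\,(n-i)^{1/2}\vc\Psi_j(\vt_n)+\Op(n^{-1/2}),
\]
where $M_j$ is the average over $i<t\le n$ of
\[
\big(\psi_2(\ep_{t-i})\ep_{t-j}'\big)\otimes\nabla\psi_1(\ep_t)
+\ep_{t-i-j}'\otimes\nabla\psi_2(\ep_{t-i})\otimes\psi_1(\ep_t).
\]
We have $\EE\|M_j\|\le\kappa$, and $M_j\to K_\psi1_{\{j=i\}}$ in $L^1$ by the law of
large numbers. Hence $\sum_j\rho^j\|M_j-K_\psi1_{\{j=i\}}\|=\op(1)$. With
\eqref{cauchy} and $n^{1/2}\vc\Psi_i(\vt_n)=-c_i'\tau_n+\op(1)$, this yields (L).\qed

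\pf{Proposition~\ref{gauss}}

We first recall why $\Upsilon=\sum_ic_iDc_i'$ is invertible. Suppose that
$c_i'\tau=0$ for all $i$, and let $\dot A,\dot B$ be the derivatives of
$A_\theta,B_\theta$ in the direction $\tau$. Then $R:=\dot AA_\theta^{-1}$ satisfies
$RA_\theta=\dot A$ and $RB_\theta=\dot B$. By coprimeness and B\'ezout's identity,
$R$ is a polynomial. It is constant because $A_p$ is invertible and
$\deg\dot A\le p$. As $R(0)=0$, we get $\tau=0$.

Proposition~\ref{smooth}, \eqref{Delta}, and $\Delta(\hat\theta)=\op(1)$ give
\eqref{rep} with $h=0$. Hosking's statistic has weight
$\hat W_m=I_m\otimes\hat\Sigma^{-1}\otimes\Sigma\hat\Sigma^{-1}\Sigma$, which tends
to $W_m$ by \eqref{path}. Since $K=D$, the matrix $\Pi_m(I_m\otimes D)$ is
symmetric, hence equal to $V_m$, and $V_mW_mV_m=V_m$. So Lemma~\ref{compare} applies
under $\PP_\theta$.

Let $\vt_n=\theta+n^{-1/2}\tau$. Lemma~\ref{entropy} transfers {\it (i)} to
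$\PP_{\vt_n}$. It also transfers $\Pi_mG_m(\theta)=\Pi_mG_m(\vt_n)+\op(1)$, which
follows from (L) and $\Pi_mH_m=0$. The law of $G_m(\vt_n)$ under $\PP_{\vt_n}$ is
that of $G_m(\theta)$ under $\PP_\theta$, which gives {\it (ii)}.\qed

\pf{Lemma~\ref{exch}}

Summing over coordinates, we may take $d=1$; by symmetry, let $\sum_ty_t=0$. Put
$\sigma^2:=\EE x_1^2y_2^2\le\frac n{n-1}\EE(|x|_n^2|y|_n^2)$. By the Cauchy--Schwarz
inequality, $|\EE x_ry_sx_ty_u|\le\sigma^2$ whenever $r\ne s$ and $t\ne u$. In the
expansion of $\EE(\sum_{t>i}x_ty_{t-i})^2$, at most $3(n-i)$ terms have a repeated
index. Each of the others equals
\[
\EE x_1y_2x_3y_4=-\frac{\EE\,x_1y_2x_3(y_1+y_2+y_3)}{n-3}\le\frac{3\sigma^2}{n-3},
\]
where the last product is grouped as $(x_1y_3)(x_3y_2)$. Thus
$\EE\gamma_i(x,y)^2\le9\sigma^2$, and $9n/(n-1)\le12$.\qed

\pf{Proposition~\ref{ranks}}

Let $a_t:=J_1(F_t(\theta))$ and $b_t:=J_2(F_t(\theta))$. Write $\bar a$ for the
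average of an array and $a^\circ:=a-\bar a$. Then
\[
g_i(\theta)=\gamma_i(a^\circ,b^\circ)+\gamma_i(a^\circ,\bar b)
+\gamma_i(\bar a,b^\circ)+(n-i)^{1/2}\vc(\bar a\bar b').
\]
The norms $|a|_n$ and $|b|_n$ are nonrandom and bounded, and
$\bar a\bar b'=\mu^{(n)}+O(1/n)$. So Lemma~\ref{exch} gives
$\EE\|g_i(\theta)\|^2\le\kappa$. Because centered arrays sum to zero, each middle
term reduces to $i$ summands divided by $(n-i)^{1/2}$. For fixed $i$, therefore,
$g_i(\theta)=\gamma_i(a^\circ,b^\circ)+\op(1)$.

Given $\eta\in(0,1)$, choose bounded smooth scores with
$\EE\|Y_\ell-\EE Y_\ell-\psi_\ell(\ep_1)\|^2\le\eta^2$. Integration by parts gives
$\EE\nabla\psi_1(\ep_1)=\EE[\psi_1(\ep_1)\varphi(\ep_1)']$. As $\ep_1$ and
$\varphi(\ep_1)$ are centered and square-integrable, $K_\psi\to K$ and $D_\psi\to D$
when $\eta\to0$. The arrays $x_t:=\psi_1(\ep_t)$ and $y_t:=\psi_2(\ep_t)$ have
averages $\Op(n^{-1/2})$, so that, as above,
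$g_i^\psi(\theta)=\gamma_i(x^\circ,y^\circ)+\op(1)$.

By Assumption~\ref{A3}{\it (i)}, $\|J_\ell\|^2$ is uniformly integrable over the
grids. Hence \eqref{stab} gives, almost surely,
\[
\limsup_n|a^\circ-x^\circ|_n^2\le\lim_n|a-\EE Y_1-x|_n^2\le\eta^2,
\]
and likewise for $b^\circ-y^\circ$. Apply Lemma~\ref{exch} and bounded convergence
to the two terms of
\[
\gamma_i(a^\circ,b^\circ)-\gamma_i(x^\circ,y^\circ)
=\gamma_i(a^\circ-x^\circ,b^\circ)+\gamma_i(x^\circ,b^\circ-y^\circ).
\]
With $\kappa$ independent of $\eta$, we obtain
\begin{equation}\label{approx}
\limsup_n\PP_\theta\big(\|g_i(\theta)-g_i^\psi(\theta)\|>\delta\big)
\le\kappa\eta^2/\delta^2.
\end{equation}
Letting $\eta\to0$, (N) follows from Proposition~\ref{smooth}.

Now let $\vt_n=\theta+O(n^{-1/2})$ be nonrandom. The probability in \eqref{approx}
does not change if $\theta$ is replaced by $\vt_n$ throughout. By
Lemma~\ref{entropy},
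\[
\lim_{\eta\to0}\limsup_n\PP_\theta\big(\|g_i(\vt_n)-g_i^\psi(\vt_n)\|>\delta\big)=0.
\]
So (L) passes from $g_i^\psi$ to $g_i$. The sum in (T) has bounded expectation under
$\PP_{\vt_n}$, hence is $\Op(1)$ under $\PP_\theta$ by the same lemma. Finally,
outside an event of arbitrarily small probability, a root-$n$-consistent,
asymptotically discrete sequence equals one of a bounded number of such nonrandom
sequences. A union bound concludes.\qed

\pf{Proposition~\ref{main}}

By Proposition~\ref{ranks}, \eqref{Delta} holds at $\bar\theta$, whence
$n^{1/2}(\tilde\theta_0-\theta)=\Upsilon^{-1}\Delta(\theta)+\op(1)$. Rounding changes
the left-hand side by at most $hk^{1/2}$, so \eqref{rep} holds for $\tilde\theta_h$.
Property (L) holds at $\tilde\theta_h$, by Proposition~\ref{ranks} if $h>0$ and by
Assumption~\ref{A4} if $h=0$.

It remains to check the weights. Clearly $V_mV_m^-V_m=V_m$. For $x$ in the range of
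$V_m$, we have $\|x\|^2=x'\Pi_mx\le\|\Pi_m'x\|\,\|x\|$. Hence
$x'V_mx\ge\|x\|^2/\|D^{-1}\|$, that is, $\|V_m^-\|\le\|D^{-1}\|$. The matrix
$\hat V_m$ is consistent and, with probability tending to one, has the same rank
$md^2-k$ as $V_m$. The Moore--Penrose inverse is continuous on matrices of given
rank, so $\hat V_m^-=V_m^-+\op(1)$. Lemma~\ref{compare} applies.\qed

\pf{Proposition~\ref{counter}}

Here $c_{i,\vt}=\vt^{i-1}$, and
\[
R_n(\vt):=D\,Q_{n-1}^{**}(\vt)=\sum_{i<n}g_i(\vt)^2
-\Big(\sum_{i<n}\vt^{i-1}g_i(\vt)\Big)^2\Big/\sum_{i<n}\vt^{2i-2}.
\]
We average over the parameter, as in Bahadur (1964). If $S_n$ exists, then
$\int_0^1\PP_\theta(|DS_n-R_n(\theta)|>1/2)\,\mathrm d\theta\to0$. Translating
$\theta$ by $\eta:=n^{-4/5}$ and using Lemma~\ref{entropy}, we get
\begin{equation}\label{smoothness}
\int_{1/4}^{1/2}\PP_\theta\big(|R_n(\theta)-R_n(\theta+\eta)|>1\big)\,
\mathrm d\theta\to0.
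\end{equation}
We choose $J_1$ at random so that this fails.

Let $\alpha_n:=(\log n)^{-1/3}$, and let $\mathcal M$ be an infinite set of even
integers with $\sum_{n\in\mathcal M}\alpha_n<1/10$. For the points $v$ of the $n$th
grid, take continuous functions $\omega_{n,v}$ on $(-1,1)$ with disjoint supports,
zero integral, and $\omega_{n,v}(v)=\max|\omega_{n,v}|=1$. With $\xi_{n,v}$ i.i.d.\
uniform on $\{-1,0,1\}$ and independent of the data, put
\[
J_1(u):=u+\sum_{n\in\mathcal M}\alpha_n\sum_v\xi_{n,v}\,\omega_{n,v}(u).
\]
Every realization is continuous, centered, and within $1/10$ of $u$. Hence $D>0$ and
$K\ge\pi^{-1/2}(\pi^{-1/2}-1/10)>0$. Also $\mu^{(n)}=O(1/n)$, since $J_2$ sums to
zero over the grid. So Assumption~\ref{A3} holds.

Fix $\theta\in[1/4,1/2]$ and let $n\to\infty$ in $\mathcal M$. Put $v:=F_n(\theta)$
and define the time $s$ by $F_s(\theta+\eta)=v$. We claim that
\begin{equation}\label{far}
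\liminf_n\PP(s\le n-n^{3/4})\ge\Phi(-1),
\end{equation}
where $\Phi$ is the standard normal distribution function. We have
$Z_t(\theta+\eta)=\ep_t-\eta X_{t-1}$. On the event $\{X_{n-1}\le-1\}$, of
probability at least $\Phi(-1)$, moving from $\theta$ to $\theta+\eta$ raises the
ordinary rank of the last residual by at least
\[
N:=\sum_{t<n}\big(1\{\ep_t<\ep_n+\eta(X_{t-1}+1)\}-1\{\ep_t<\ep_n\}\big).
\]
Given $\ep_n$ and $\ep_1,\dots,\ep_{t-1}$, the $t$th term has mean
$\eta f(\ep_n)(X_{t-1}+1)+O(\eta^2(X_{t-1}+1)^2)$ and variance
$O(\eta|X_{t-1}+1|)$. Thus $N/(n\eta)=f(\ep_n)+\op(1)$, and
$\liminf_n\PP(s\ne n)\ge\Phi(-1)$. Next, order statistics are $1$-Lipschitz for the
maximum norm, so $|\ep_s-\ep_n|\le2\eta\max_t|X_t|\le2\eta\log n$ with probability
tending to one. The probability that some $\ep_t$ with $n-n^{3/4}<t<n$ is this close
to $\ep_n$ is $O(n^{3/4}\eta\log n)=o(1)$. This proves \eqref{far}.

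Now $R_n(\vt)$ is a quadratic form in the numbers $J_1(F_t(\vt))$, whose $t$th
diagonal coefficient is
\[
w_t(\vt)=\sum_{\ell<t}\frac{F_\ell(\vt)^2}{n-t+\ell}+O(1),
\]
uniformly in $t$. For $t=n$ and $\vt=\theta$, the sum has mean $(1/3+o(1))\log n$. Its
variance is bounded, because sampling without replacement makes the terms negatively
correlated. On the event in \eqref{far}, $w_s(\theta+\eta)\le\frac14\log n+O(1)$.

Given the data and all the other $\xi$'s, $R_n(\theta)-R_n(\theta+\eta)$ is a
quadratic polynomial in $\xi_{n,v}$. On the event in \eqref{far}, its leading
coefficient is
\[
\alpha_n^2\big(w_n(\theta)-w_s(\theta+\eta)\big)\ge(1/12+\op(1))(\log n)^{1/3}.
\]
A quadratic with leading coefficient greater than $2$ exceeds $1$ in modulus at one
of $-1,0,1$. By Fubini's theorem and Fatou's lemma, the average over $\xi$ of the
integral in \eqref{smoothness} has lower limit at least $\Phi(-1)/12$ along
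$\mathcal M$. By dominated convergence, \eqref{smoothness} fails for some
realization of $\xi$.\qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Andrews, D.W.K. (1987). Asymptotic results for generalized Wald tests.
\emph{Econometric Theory} 3, 348--358.
\item Bahadur, R.R. (1964). On Fisher's bound for asymptotic variances.
\emph{Ann. Math. Statist.} 35, 1545--1552.
\item Box, G.E.P. and Pierce, D.A. (1970). Distribution of residual autocorrelations
in autoregressive-integrated moving average time series models.
\emph{J. Amer. Statist. Assoc.} 65, 1509--1526.
\item Chitturi, R.V. (1974). Distribution of residual autocorrelations in multiple
autoregressive schemes. \emph{J. Amer. Statist. Assoc.} 69, 928--934.
\item Deb, N., Bhattacharya, B.B., and Sen, B. (2021). Pitman efficiency lower bounds
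for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
\item Duchesne, P. and Francq, C. (2008). On diagnostic checking time series models
with portmanteau test statistics based on generalized inverses and $\{2\}$-inverses.
In \emph{COMPSTAT 2008}. Physica-Verlag.
\item Francq, C., Verdebout, T., and Zako\"ian, J.-M. (2023). Portmanteau tests for
semiparametric nonlinear conditionally heteroscedastic time series models. In
\emph{Research Papers in Statistical Inference for Time Series and Related Models},
123--153. Springer.
\item Garel, B. and Hallin, M. (1995). Local asymptotic normality of multivariate ARMA
processes with a linear trend. \emph{Ann. Inst. Statist. Math.} 47, 551--579.
\item H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem.
\emph{Ann. Math. Statist.} 32, 506--523.
\item Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matr\'an, C. (2021).
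Distribution and quantile functions, ranks and signs in dimension $d$: a measure
transportation approach. \emph{Ann. Statist.} 49, 1139--1165.
\item Hallin, M., La Vecchia, D., and Liu, H. (2022). Center-outward R-estimation for
semiparametric VARMA models. \emph{J. Amer. Statist. Assoc.} 117, 925--938.
\item Hallin, M., La Vecchia, D., and Liu, H. (2023). Rank-based testing for
semiparametric VAR models: a measure transportation approach. \emph{Bernoulli} 29,
229--273.
\item Hallin, M. and Liu, H. (2022). Center-outward rank- and sign-based VARMA
portmanteau tests: Chitturi, Hosking, and Li--McLeod revisited. arXiv:2208.12143.
\item Hallin, M. and Paindaveine, D. (2006). Asymptotic linearity of serial and
nonserial multivariate signed rank statistics. \emph{J. Statist. Plann. Inference}
136, 1--32.
\item Hallin, M. and Puri, M.L. (1994). Aligned rank tests for linear models with
autocorrelated error terms. \emph{J. Multivariate Anal.} 50, 175--237.
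\item Hallin, M., van den Akker, R., and Werker, B.J.M. (2015). On quadratic
expansions of log-likelihoods and a general asymptotic linearity result. In
\emph{Mathematical Statistics and Limit Theorems}, 147--166. Springer.
\item Hosking, J.R.M. (1980). The multivariate portmanteau statistic.
\emph{J. Amer. Statist. Assoc.} 75, 602--608.
\item Jure\v{c}kov\'a, J. (1969). Asymptotic linearity of a rank statistic in
regression parameter. \emph{Ann. Math. Statist.} 40, 1889--1900.
\item Katayama, N. (2008). An improvement of the portmanteau statistic.
\emph{J. Time Series Anal.} 29, 359--370.
\item Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes.
\emph{Ann. Statist.} 15, 112--133.
\item Li, W.K. and McLeod, A.I. (1981). Distribution of the residual autocorrelations
in multivariate ARMA time series models. \emph{J. Roy. Statist. Soc. B} 43, 231--239.
\item McLeod, A.I. (1978). On the distribution of residual autocorrelations in
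Box--Jenkins models. \emph{J. Roy. Statist. Soc. B} 40, 296--302.
\item Rao, C.R. and Mitra, S.K. (1971). \emph{Generalized Inverse of Matrices and its
Applications}. Wiley.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\item Wald, A. and Wolfowitz, J. (1943). An exact test for randomness in the
non-parametric case based on serial correlation. \emph{Ann. Math. Statist.} 14,
378--388.
\end{list}

\end{document}
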